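\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{example}[defn]{Example}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf A short finite-horizon proof of the turnpike-based
performance bound for risk-averse stochastic predictive control}
\author{Claude}
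\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the averaged
performance bound of Schie{\ss}l, Ou, Baumann, Faulwasser, and Gr\"une
for stochastic MPC with parameterized risk measures. The original proof
compares finite- and infinite-horizon optimal trajectories. We instead
prolong one finite-horizon trajectory by one stationary step, as in
deterministic economic MPC. The assumptions on the risk measure, on
optimal operation, and on boundedness of the closed loop are retained,
while turnpike and continuity properties are needed on finite horizons
only. Like the original one, the proof applies to sufficiently long
horizons. We extend the bound to all horizons for the Wasserstein and
L\'evy--Prokhorov metrics and show that this extension fails for general
metrics.
\end{abstract}

\section{Introduction}
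Risk measures allow model predictive control (MPC) to guard against rare
outcomes of high cost. They also complicate the closed-loop analysis,
because risk depends on the distribution of the state, whereas the
controller sees only one realization. For risk measures that are infima
of expectations over a parameter $\theta$, cf.~\cite{BT87}, Schie{\ss}l
et al.~\cite{risk} resolve this by freezing $\theta$. Their main result,
\cite[Theorem~18]{risk}, assumes turnpike, continuity, and optimal
operation properties as well as a bounded closed loop. It bounds the
excess of the averaged closed-loop risk over the optimal stationary risk
by two terms, one for the finite horizon and one for the error in
$\theta$.

The first term carries the difficulty, and \cite{risk} quotes it from
\cite[Theorem~20]{near}.\footnote{Numbered statements of
\cite{risk,near,stab} refer to the arXiv versions.} There, the stationary
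process is treated as a time-varying trajectory of random variables. The
argument passes through an infinite-horizon value function and its
dynamic programming principle, four lemmas, and a non-averaged
performance estimate. A further result transfers the bound from an
abstract MPC scheme to the implementable one. This is the only proof of
the theorem that we know of. Later averaged bounds concern other
settings: \cite{stab} obtains them for expected costs within a stability
analysis based on strict dissipativity, and \cite{linear} treats linear
systems with risk-averse constraints.

In this work we prove the theorem without any infinite-horizon value
function. Once $\theta$ is frozen, the finite-horizon value functions
depend only on distributions, so for them a stationary process is as good
as an equilibrium. An optimal trajectory can therefore be prolonged by
one step, at nearly the stationary cost, when it passes close to the
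turnpike. A telescoping sum then gives the bound.

The ingredients are known, and we claim no priority for them. Prolonging
a trajectory at the turnpike is Gr\"une's argument for deterministic
economic MPC \cite{G13}. Its version in \cite[Chapter~8]{GP17} is the
closest precursor of our proof, and \cite{SHMA} contains a periodic
variant. Telescoping finite-horizon values is standard for stochastic
rolling horizon control \cite{HL90,CL13}. The description of stationary
processes as equilibria of distributions is noted in
\cite[Remark~4.2]{stab}, and our estimate of the parameter error is the
one from \cite{risk}. Our contribution is to show that these ingredients
alone prove the theorem, directly for the implementable scheme and under
fewer hypotheses.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:mpc}
contains the complete proof. Section~\ref{sec:short} is a supplement on
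short horizons, and Section~\ref{sec:concl} concludes.

\section{Setting and preliminaries}\label{sec:setting}
\subsection{Problem formulation}
Let $\X,\U,\W$ be Borel spaces, let $f:\X\times\U\times\W\to\X$ be
continuous, and consider
\begin{equation}\label{eq:sys}
X(k+1)=f(X(k),U(k),W(k)),\quad X(0)=X_0.
\end{equation}
The noise is i.i.d.\ with distribution $P_W$. The initial value may have
any distribution and is independent of the noise. A control sequence
$\bU$ is \emph{admissible} if each $U(k)$ is
$\sigma(X(0),\dots,X(k))$-measurable. Then $W(k)$ is independent of
$(X(k),U(k))$. A state reached at time $j$ can again serve as an initial
value, with noise $W(j),W(j+1),\dots$

The class $\mathcal K_\infty$ consists of the continuous, strictly
increasing, unbounded functions $\R_0^+\to\R_0^+$ that vanish at $0$. The
class $\mathcal L$ consists of the continuous, strictly decreasing
functions $\R_0^+\to\R_0^+$ with limit $0$.

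\subsection{Parameterized risk measures}
Performance is measured by the stage cost $\ell(X,U):=\T[g(X,U)]$. Here
$g:\X\times\U\to\R$ is continuous and bounded from below, and $\T$ is a
risk measure, i.e., a monotone and translative map from random variables
to $\R\cup\{\infty\}$.

\begin{ass}\label{ass:risk}
There are $\Theta\subseteq\R^q$ and $\Psi:\R\times\Theta\to\R$ with the
following properties.

(i) $\T[Z]=\inf_{\theta\in\Theta}\E[\Psi(Z,\theta)]$, where each
$\Psi(\cdot,\theta)$ is measurable and bounded from below.

(ii) For each $\theta_1\in\Theta$ there is $\alpha\in\mathcal K_\infty$
with
$|\Psi(z,\theta_1)-\Psi(z,\theta_2)|\le\alpha(\|\theta_1-\theta_2\|)$
for all $z\in\R$, $\theta_2\in\Theta$.
\end{ass}

We fix $\theta\in\Theta$ and put $h(x,u):=\Psi(g(x,u),\theta)$ and
$c:=\inf h\in\R$. The frozen stage cost satisfies
\begin{equation}\label{eq:dom}
\ell_\theta(X,U):=\E[h(X,U)]\ge\ell(X,U).
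\end{equation}
The controller solves the problem
\begin{equation}\label{eq:ocp}
\begin{split}
V_N(X_0)&:=\inf_{\bU\text{ admissible}}J_N(X_0,\bU),\\
J_N(X_0,\bU)&:=\sum_{k=0}^{N-1}\ell_\theta(X(k),U(k)),
\end{split}
\end{equation}
with $V_0:=0$. Optimal trajectories always refer to \eqref{eq:ocp}. Let
$\XX$ be the set of initial values from which some admissible control
keeps every stage cost $\ell$ finite, and define $\XX_\theta$ likewise
for $\ell_\theta$. Then $\XX_\theta\subseteq\XX$, and each $V_N$ is
finite on $\XX_\theta$.

\subsection{Stationarity and turnpike properties}
A solution $(\bX^s,\bU^s)$ of \eqref{eq:sys} with admissible control is a
\emph{stationary pair} if the distribution of $(X^s(k),U^s(k))$ does not
depend on $k$. Its constant stage costs are written $\ell(\bX^s,\bU^s)$
and $\ell_\theta(\bX^s,\bU^s)$.

\begin{defn}[Optimal operation]
Let $\tilde\ell\in\{\ell,\ell_\theta\}$. The system is \emph{optimally
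operated for $\tilde\ell$} at a stationary pair $(\bX^s,\bU^s)$ of finite
cost if
\[
\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\tilde\ell(X(k),U(k))
\ge\tilde\ell(\bX^s,\bU^s)
\]
for all $X_0\in\XX$ and all admissible $\bU$.
\end{defn}

Now fix a stationary pair $(\bX^s_\theta,\bU^s_\theta)$ and a metric $d$
on the probability measures on $\X$. We apply $d$ to random variables
through their distributions and abbreviate
\begin{gather*}
S:=X^s_\theta(0),\qquad
\lambda:=\ell_\theta(\bX^s_\theta,\bU^s_\theta),\\
B_r:=\{X\mid d(X,S)<r\}.
\end{gather*}

\begin{defn}[Finite-horizon turnpike]\label{def:tp}
Problem \eqref{eq:ocp} has the \emph{turnpike property on $B_r$} if there
is $\vartheta\in\mathcal L$ such that the following holds for all
$N,L\in\N$. Along every optimal trajectory of horizon $N$ starting in
$B_r$, at most $L$ times $k\in\{0,\dots,N\}$ satisfy
$d(X(k),S)>\vartheta(L)$.
\end{defn}

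\begin{defn}[Finite-horizon continuity]\label{def:cont}
The value functions are \emph{approximately continuous} if there are
$\eps>0$ and $\gamma:\N\times\R_0^+\to\R_0^+$ with
\begin{equation}\label{eq:cont}
|V_N(X)-V_N(S)|\le\gamma(N,d(X,S))
\end{equation}
for all $X\in B_\eps$ and $N\in\N$. Here $\gamma(N,s)$ is nonincreasing
in $N$, nondecreasing in $s$, and tends to $0$ as $(N,s)\to(\infty,0)$.
\end{defn}

This is the property of \cite[Definition~11(i)]{near}. It is stated there
for the shifted values $V_N-N\lambda$, but the shift cancels in
\eqref{eq:cont}.

\section{Risk-averse stochastic MPC}\label{sec:mpc}
Algorithm~\ref{alg} is the scheme of \cite[Algorithm~3]{risk}. As in
\cite[Theorem~14]{risk} and \cite[Section~III]{near}, it is taken to be
well defined: for all $N\in\N$ and $x\in\X$, problem \eqref{eq:ocp} with
$X_0\equiv x$ has a minimizer, whose first control value $\mu_N(x)$ is
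chosen measurably in $x$.

\begin{algorithm}
\caption{Risk-averse MPC with frozen parameter}\label{alg}
\begin{algorithmic}
\For{$j=0,1,\dots$}
\State 1.) Observe the realization $x_j$ of $X(j)$.
\State 2.) Compute $\mu_N(x_j)$ from \eqref{eq:ocp} with $X_0\equiv x_j$.
\State 3.) Use $\mu_N(x_j)$ as the input of \eqref{eq:sys}.
\EndFor
\end{algorithmic}
\end{algorithm}

Along the resulting closed loop, the averaged risk is
\[
\bar J^{cl}_K(X_0,\mu_N):=\frac1K\sum_{j=0}^{K-1}
\ell\bigl(X(j),\mu_N(X(j))\bigr).
\]
Our only tool is finite-horizon dynamic programming,
cf.~\cite[Chapter~8]{BS78}. We include its standard proof.

\begin{lem}\label{lem:dp}
For each $n\in\N$ there is a measurable $v_n:\X\to[nc,\infty]$ with
$V_n(X)=\E[v_n(X)]$ for all $X$. Moreover, if $W\sim P_W$ is independent
of $(X,U)$, then
\begin{equation}\label{eq:dp}
V_n(X)\le\ell_\theta(X,U)+V_{n-1}(f(X,U,W)),
\end{equation}
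with equality for $U=\mu_n(X)$.
\end{lem}

\begin{proof}
Starting from $v_0:=0$, define
\[
q_n(x,u):=h(x,u)+\int v_{n-1}(f(x,u,w))\,dP_W(w)
\]
and $v_n(x):=q_n(x,\mu_n(x))$. These functions are measurable and at
least $nc$. By Fubini's theorem,
\begin{equation}\label{eq:fub}
\E[q_n(X,U)]=\ell_\theta(X,U)+\E[v_{n-1}(f(X,U,W))].
\end{equation}
Suppose inductively that $v_i=\min_u q_i(\cdot,u)$ for $1\le i<n$.
Repeated use of \eqref{eq:fub} gives $J_n(X,\bU)\ge\E[q_n(X,U(0))]$ for
all admissible $\bU$, with equality if $U(k)=\mu_{n-k}(X(k))$ for
$1\le k<n$. Thus $q_n(x,u)$ is the least cost from $x$ among sequences
beginning with $u$. An optimal sequence begins with $\mu_n(x)$, so
$v_n=\min_u q_n(\cdot,u)$, which completes the induction. The same
inequality and its equality case now give $V_n(X)=\E[v_n(X)]$, and
\eqref{eq:fub} yields the remaining claims.
\end{proof}

The next assumption consists of \cite[Assumptions~16 and~17]{risk}
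without the infinite-horizon turnpike and continuity
properties.\footnote{The formula in \cite[Assumption~16(ii)]{risk} is
printed with $\ell$. It is stated for the frozen problem and used with
$\ell_\theta$ in the proof there, and we read it accordingly.}

\begin{ass}\label{ass:main}
There are $r>0$ and $\XX_0\subseteq\XX_\theta$ such that:

(i) For all $N\in\N$ and $X_0\in\XX_0$, the closed loop of
Algorithm~\ref{alg} stays in $B_r$, and $B_r\subseteq\XX_\theta$.

(ii) The system is optimally operated for $\ell_\theta$ at
$(\bX^s_\theta,\bU^s_\theta)$.

(iii) Problem \eqref{eq:ocp} has the turnpike property on $B_r$.

(iv) The value functions are approximately continuous.

(v) The system is optimally operated for $\ell$ at a stationary pair
$(\bX^s,\bU^s)$.
\end{ass}

The key step is that one more stage costs little more than $\lambda$.

\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:main} hold, and let $1\le L<n$ be integers with
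$\vartheta(L)<\eps$. Then, for all $X\in B_r$,
\[
V_{n+1}(X)\le V_n(X)+\lambda+2\gamma(n-L,\vartheta(L)).
\]
\end{lem}

\begin{proof}
Since $X^s_\theta(1)$ has the distribution of $S$, Lemma~\ref{lem:dp}
gives
\begin{equation}\label{eq:stat}
V_{m+1}(S)\le\lambda+V_m(S)\quad\text{for all }m\in\N.
\end{equation}
By the equality case of \eqref{eq:dp}, the trajectory from $X$ with
$U(k)=\mu_{n-k}(X(k))$ is optimal for horizon $n$. Hence one of its first
$L+1$ states, say $Y=X(k)$ with $k\le L$, satisfies
$d(Y,S)\le\vartheta(L)$. Let $J$ be the cost of its first $k$ steps, and
put $m:=n-k$ and $\eta:=\gamma(n-L,\vartheta(L))$. Then
\begin{align*}
V_{n+1}(X)&\le J+V_{m+1}(Y)&&\text{by \eqref{eq:dp}}\\
&\le J+V_{m+1}(S)+\eta&&\text{by \eqref{eq:cont}}\\
&\le J+V_m(S)+\lambda+\eta&&\text{by \eqref{eq:stat}}\\
&\le J+V_m(Y)+\lambda+2\eta&&\text{by \eqref{eq:cont}},
\end{align*}
and $J+V_m(Y)=V_n(X)$, again by the equality case of \eqref{eq:dp}.
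\end{proof}

We can now prove \cite[Theorem~18]{risk}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:risk} and~\ref{ass:main} hold, and suppose that
there is
$\theta^s\in\argmin_{\theta'\in\Theta}\ell_{\theta'}(\bX^s,\bU^s)$. Let
$\alpha\in\mathcal K_\infty$ be given by Assumption~\ref{ass:risk}(ii)
for $\theta_1=\theta^s$, and choose an integer $N_0\ge3$ with
$\vartheta(\lfloor(N_0-1)/2\rfloor)<\eps$. Then there is
$\delta\in\mathcal L$ such that
\begin{equation}\label{eq:main}
\begin{split}
\ell(\bX^s,\bU^s)&\le\limsup_{K\to\infty}\bar J^{cl}_K(X_0,\mu_N)\\
&\le\ell(\bX^s,\bU^s)+\delta(N)+\alpha(\|\theta-\theta^s\|)
\end{split}
\end{equation}
for all $X_0\in\XX_0$ and $N\ge N_0$.
\end{thm}

\begin{proof}
The lower bound is Assumption~\ref{ass:main}(v), applied to the closed
loop.

For the upper bound, put $L:=\lfloor(N-1)/2\rfloor$ and
$e_N:=2\gamma(L,\vartheta(L))$. The sequence $(e_N)_{N\ge N_0}$ is
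nonincreasing with limit $0$, so $e_N\le\delta(N)$ for some
$\delta\in\mathcal L$. The closed-loop states $X(j)$ lie in $B_r$.
Lemma~\ref{lem:dp} and Lemma~\ref{lem:step} with $n=N-1\ge2L$ therefore
give
\begin{multline*}
\ell_\theta\bigl(X(j),\mu_N(X(j))\bigr)+V_{N-1}(X(j+1))\\
=V_N(X(j))\le V_{N-1}(X(j))+\lambda+e_N.
\end{multline*}
All terms are finite because $B_r\subseteq\XX_\theta$. Summing over
$j=0,\dots,K-1$ and using \eqref{eq:dom} and $V_{N-1}\ge(N-1)c$, we get
\begin{equation}\label{eq:finite}
\bar J^{cl}_K(X_0,\mu_N)\le\lambda+e_N+\frac{V_{N-1}(X_0)-(N-1)c}{K}.
\end{equation}
Finally, $X^s(0)\in\XX$ since $\ell(\bX^s,\bU^s)$ is finite. Thus
Assumption~\ref{ass:main}(ii) applies to the trajectory $(\bX^s,\bU^s)$,
and with Assumption~\ref{ass:risk}(ii) we obtain
\[
\lambda\le\ell_\theta(\bX^s,\bU^s)
\le\ell_{\theta^s}(\bX^s,\bU^s)+\alpha(\|\theta-\theta^s\|).
\]
Here $\ell_{\theta^s}(\bX^s,\bU^s)=\ell(\bX^s,\bU^s)$ because $\theta^s$
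is a minimizer. Letting $K\to\infty$ in \eqref{eq:finite} completes the
proof.
\end{proof}

\begin{rem}
(i) The statement in \cite{risk} does not specify the range of $N$. Its
function $\delta$ comes from \cite[Theorem~17]{near}, which holds for
sufficiently large $N$. The threshold $N_0$ makes this restriction
explicit.

(ii) The shorter proof does not weaken the estimate. For large $N$,
taking $L=\lfloor(N-1)/8\rfloor$ in Lemma~\ref{lem:step} gives
\eqref{eq:finite} with $2\gamma(\lfloor N/2\rfloor,\vartheta(L))$ in
place of $e_N$. This is one of the four nonnegative summands of
$\delta(N)$ in \cite[proof of Theorem~17]{near}.
\end{rem}

\section{Short horizons and an example}\label{sec:short}
The threshold $N_0$ can often be removed. In particular, this is so for
both distributional metrics named in \cite[Definition~11(iii)]{risk}.

\begin{prop}\label{prop:short}
Under the hypotheses of Theorem~\ref{thm:main}, one can choose
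$\delta\in\mathcal L$ such that \eqref{eq:main} holds for all $N\in\N$ in
each of the following cases:

(a) $\eps\ge r$;

(b) $d$ is a Wasserstein distance of order $p\in[1,\infty)$ or the
L\'evy--Prokhorov metric;

(c) $\XX_\theta$ contains every initial value.
\end{prop}

\begin{proof}
By \eqref{eq:dom} and Lemma~\ref{lem:dp}, every closed-loop stage cost is
at most $\sup_{B_r}V_N-(N-1)c$. It suffices to show that this is finite.
Adding a large multiple of $e^{-N}$ to $\delta(N)$ then covers the
finitely many $N<N_0$.

By \eqref{eq:cont}, $V_N\le C:=V_N(S)+\gamma(N,\eps)<\infty$ on $B_\eps$.
This settles (a).

In case (b), let $X\in B_r$ and $t\in(0,1)$, and let $X_t$ have the mixed
distribution $tP_X+(1-t)P_S$. Coupling $X$ with $S$ and choosing between
them by an independent coin shows that $d(X_t,S)\le t^{1/p}r$ or
$d(X_t,S)\le t$, respectively. Hence $X_t\in B_\eps$ for some $t$ that
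does not depend on $X$. Lemma~\ref{lem:dp} gives
$tV_N(X)+(1-t)V_N(S)=V_N(X_t)\le C$, which bounds $V_N$ on $B_r$.

In case (c), $v_N$ is bounded. Otherwise there are points $x_i$,
$i\ge1$, with $v_N(x_i)\ge2^i$. An initial value with weights $2^{-i}$ at
these points would have $V_N=\infty$.
\end{proof}

Case (c) occurs if the infinite-horizon continuity of
\cite[Definition~11(ii)]{near} is imposed on balls of every radius of a
real-valued metric, since the shifted infinite-horizon value is then
finite everywhere. If continuity is imposed only on some ball and $d$ is
arbitrary, a threshold cannot be avoided.

\begin{example}
Let $\X=\N_0$, $\U=\{0,1\}$, $f(x,u,w)=2xu$, and $g(x,u)=(2-u)x$. Take
$\Psi(z,\theta)=\max\{z,\theta\}$ with $\Theta=\R$, so that $\T=\E$. Let
both stationary pairs be zero and let $\theta=\theta^s=0$. Then
$h=g\ge0$, and both optimal operation properties hold.

Give two distinct distributions distance $1$ if both have finite mean,
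and distance $2$ otherwise. Choose $r=2$, $\eps=1$, and $\XX_0=\{1\}$.
The ball $B_r=\XX_\theta$ consists of the integrable states and contains
every closed loop starting in $\XX_0$. The ball $B_\eps$ contains only
the zero state, so continuity holds on it for finite and infinite
horizons.

On any horizon of length at least $2$, the first input $u=0$ leads to
total cost $2x$, while $u=1$ costs at least $3x$. Optimal trajectories
from $B_r$ therefore vanish from time $1$ on. For horizon $1$ there are
only two states, both within distance $1$ of $S$. Hence the turnpike
property holds with $\vartheta(L)=2^{1-L}$ on finite and infinite
horizons.

However, $\mu_1(x)=1$ for $x\ge1$. The closed loop for $N=1$ is
$X(j)=2^j$, and its averaged cost tends to infinity.
\end{example}

\section{Conclusion}\label{sec:concl}
We derived the averaged performance bound of \cite{risk} from
finite-horizon dynamic programming, one visit to the turnpike, and a
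telescoping sum. Under the remaining hypotheses of \cite{risk}, the
infinite-horizon turnpike and continuity properties are not needed. The
bound holds for all sufficiently long horizons, and for every horizon in
the cases of Proposition~\ref{prop:short}. Boundedness of the closed loop
is still an assumption, and it would be useful to know when it follows
from the finite-horizon properties alone.

\end{document}
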